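\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\kind}{\kappa_{\rm ind}}
\newcommand{\kst}{\kappa_{\rm st}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{Possible Values of Extremal Indices\\ in the Series Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lebedev's two extremal indices of a series scheme with random series sizes.
We show that an exact extremal index can exceed one, which answers a question of
Lebedev. For sizes independent of the series, we prove that the range of the first
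index is $[0,1/\min_{x>0}\Gamma(x)]=[0,1.129\ldots]$ and, apart from a degenerate
class of sizes, the range of the second is $[0,e^{1-\gamma})$, where $\gamma$ is
Euler's constant. For such sizes we also find all possible pairs of indices. For
triangular schemes with Archimedean copulas we describe all extremal functions,
allowing the generator to depend arbitrarily on the series and imposing no moment
conditions. We prove that the range of the first index in models with a random
threshold is $[1,4/\pi]$, and that its largest value for independent variables
observed up to a randomized stopping time is $1.615\ldots$
\end{abstract}

\section{Introduction}

A stationary sequence with marginal distribution $F$ has extremal index $\theta$ if
the maximum of its first $n$ terms stays below $u_n$ with limiting probability
$s^\theta$ whenever $F(u_n)^n\to s\in(0,1)$, such levels being assumed to exist
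\cite[Section~3.7]{LLR}. This index always belongs to $[0,1]$.

Lebedev \cite{L15} carried the notion over to the following setting.\footnote{We
write $\vee$ and $\wedge$ for maximum and minimum, $x_+=x\vee0$, and $\bar F=1-F$.
Euler's constant is denoted by $\gamma$. Statements of \cite{L15} are numbered as in
the English translation.} A \emph{system} $\{\xi_{n,m};\nu_n\}$ consists of random
variables $\xi_{n,m}$, $n,m\ge1$, with distributions $F_n$, and positive integer
random series sizes $\nu_n\stackrel{P}{\to}\infty$. Put
$M_n=\vee_{m=1}^{\nu_n}\xi_{n,m}$. For $s\in(0,1)$, we call a sequence $u_n$
\emph{$s$-admissible} if $\EE F_n(u_n)^{\nu_n}\to s$.

\begin{definition}\label{def1}
A system has \emph{extremal function} $\psi$ if for every $s\in(0,1)$ some
$s$-admissible sequence satisfies $\PP(M_n\le u_n(s))\to\psi(s)$. When
$\psi(s)=s^{\theta_1}$, the number $\theta_1\ge0$ is its \emph{first extremal index}.
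\end{definition}

\begin{definition}\label{def2}
A number $\theta_2\ge0$ is a \emph{second extremal index} of a system if for every
$s\in(0,1)$ some $s$-admissible sequence satisfies
$\PP(M_n\le u_n(s))-\EE F_n(u_n(s))^{\theta_2\nu_n}\to0$.
\end{definition}

If $s<s'$, an $s$-admissible sequence eventually lies below any $s'$-admissible one.
Hence $\psi$ is nondecreasing, and if it is continuous, the convergence in
Definition~\ref{def1} holds for \emph{every} $s$-admissible sequence. The infimum
$\theta^-$ and the supremum $\theta^+$ of $\log_s\psi(s)$ are called partial indices.
To distinguish it from them, $\theta_1$ is also called an \emph{exact} index.

It was shown in \cite{L15} that $\theta_1$ and $\theta_2$ may differ and that a
partial index may exceed one. The latter effect was studied further by Goldaeva and
Lebedev \cite{GL}. Whether an exact index can exceed one is stated as an open question
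in \cite{L22}, where it is proved impossible under additional conditions.

We show that in general it is possible, and we determine by how much. If the sizes are
independent of the series, the possible values of $\theta_1$ form the segment
$[0,\kind]$, where
$$
\kind=\max_{0\le\beta\le1}\frac1{\Gamma(2-\beta)}=1.129\ldots
$$
Theorem~\ref{th-ind} also gives the possible values of $\theta_2$ and of the pair
$(\theta_1,\theta_2)$ for such systems.

The three theorems of \cite{L15} compute $\psi$ in two families of models.
Theorems~5.1 and~5.2 there concern $\nu_n=n$ and Archimedean copulas. The generator is
fixed, or is a power of a fixed one, and the inverse of the fixed generator is the
Laplace transform of a distribution with finite mean. Maxima of infinite sequences
with a fixed generator were studied by Ballerini \cite{Bal}, W\"uthrich \cite{Wu}, and
Herrmann, Hofert and Ne\v{s}lehov\'a \cite{HHN}; the last paper also gives a general
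convergence criterion in terms of copula diagonals. In Theorem~\ref{th-arch} we admit
an arbitrary Archimedean copula in each series and find the whole class of extremal
functions. It is parametrized by a distribution and a Bernstein function, and the two
theorems of \cite{L15} correspond to linear Bernstein functions.

Theorem~6.1 of \cite{L15} concerns independent variables observed until one of them
exceeds a random threshold. In Theorem~\ref{th-thr} we remove its moment assumptions,
correct its formula for $\psi$, and prove that the range of $\theta_1$ in these models
is $[1,4/\pi]$. For general randomized stopping times, the largest value of $\theta_1$
is
$$
\kst=\max_{0<\beta\le1}\frac1{\beta^\beta\,\Gamma(2-\beta)}=1.615\ldots
$$
(Theorem~\ref{th-stop}). None of these upper bounds requires the normalized sizes to
converge.

Section~\ref{sec2} contains the estimates and constructions common to the models.
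Independent sizes are treated in Section~\ref{sec3}, copulas in Section~\ref{sec4},
and thresholds and stopping times in Section~\ref{sec5}.

\section{Basic Estimates and Constructions}\label{sec2}

We start with a bound that holds for all systems.

\begin{property}\label{pr1}
Every extremal function satisfies $s\le1+\psi(s)-e^{\psi(s)-1}$, $s\in(0,1)$. In
particular, $\theta_1<5.52$ whenever this index exists.
\end{property}

\begin{proof}
Let $q=\bar F_n(u)>0$, $p=\PP(M_n>u)$, and $T=\inf\{m:\xi_{n,m}>u\}$. Then
$\PP(qT\le y)\le y$ and $\PP(T\le\nu_n)=p$, so
$$
\begin{aligned}
1-\EE F_n(u)^{\nu_n}&\ge\EE(1-e^{-qT}){\bf1}\{T\le\nu_n\}
=\int_0^\infty e^{-y}\,\PP(qT>y,\,T\le\nu_n)\,dy\\
&\ge\int_0^pe^{-y}(p-y)\,dy=p-1+e^{-p}.
\end{aligned}
$$
Take $u=u_n(s)$ and let $n\to\infty$. If $\theta_1>0$, the choice $s^{\theta_1}=1/4$
gives $\theta_1\le-\ln4/\ln(5/4-e^{-3/4})<5.52$.
\end{proof}

The sharp bounds come from comparing two integral transforms. By a \emph{pair of
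kernels} we mean right-continuous distribution functions $k_1,k_2$ of finite measures
on $(0,\infty)$ such that $k_2$ is continuous, $k_2(\infty)=1$,
$$
\hat k_i(\beta)=\int_0^\infty y^{-\beta}\,dk_i(y)<\infty,\quad|\beta|<1,\quad i=1,2,
$$
and $\hat k_2(1)=\infty$. Put $R(\beta)=\hat k_1(\beta)/\hat k_2(\beta)$ for
$0\le\beta<1$, and $R(1)=\liminf_{\beta\uparrow1}R(\beta)$. For a random variable $Y$
with values in $[0,\infty]$, let
$$
b(Y)=\sup\bigl(\{0\}\cup\{\beta\in(0,1):\EE Y^\beta<\infty\}\bigr).
$$

\begin{property}\label{pr2}
Let $k_1,k_2$ be a pair of kernels, $\PP(Y>0)>0$, and $\lambda>0$. If
$\EE k_1(tY)\ge\lambda\EE k_2(tY)$ for all small $t>0$, then $\lambda\le R(b(Y))$.
\end{property}

\begin{proof}
After rescaling $Y$, the hypothesis holds for $0<t\le1$. Put $Q(x)=\PP(Y\ge x)$, so
that $\EE k_i(Y/x)=\int Q(xy)\,dk_i(y)$. For a weight $v\ge0$, let
$$
J_i(v)=\int_0^\infty v(x)\,\EE k_i(Y/x)\,\frac{dx}x
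=\int_0^\infty\!\!\int_0^\infty v(x/y)Q(x)\,\frac{dx}x\,dk_i(y).
$$
Using the hypothesis for $x\ge1$ and $k_2\le1$ for $x<1$, we get
\begin{equation}\label{weight}
\lambda J_2(v)\le J_1(v)+\lambda\int_0^1v(x)\,\frac{dx}x.
\end{equation}

Write $b=b(Y)$. If $b=1$, take $v(x)=x^\beta$, $0<\beta<1$. Then
$J_i(v)=\hat k_i(\beta)\EE Y^\beta/\beta$, and \eqref{weight} reads
$\lambda\le R(\beta)+\lambda/(\hat k_2(\beta)\EE Y^\beta)$. The last term tends to
zero as $\beta\uparrow1$.

If $b<1$, take $0<\varepsilon<1-b$, $T\ge1$, and
$v_T(x)=x^{b+\varepsilon}\wedge T^{2\varepsilon}x^{b-\varepsilon}$. By the definition
of $b$, the integral $I_T=\int_0^\infty v_T(x)Q(x)\,dx/x$ is finite and increases to
$\EE Y^{b+\varepsilon}/(b+\varepsilon)=\infty$ as $T\to\infty$. The ratio
$v_T(x/y)/v_T(x)$ lies between $y^{-b}e^{-\varepsilon|\ln y|}$ and
$y^{-b}e^{\varepsilon|\ln y|}$. Dividing \eqref{weight} by $I_T$ therefore gives
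$$
\lambda\int y^{-b}e^{-\varepsilon|\ln y|}\,dk_2(y)\le
\int y^{-b}e^{\varepsilon|\ln y|}\,dk_1(y)+\frac\lambda{(b+\varepsilon)I_T}.
$$
Let $T\to\infty$, and then let $\varepsilon\to0$ using dominated convergence.
\end{proof}

\begin{property}\label{pr3}
Let $k_1,k_2$ be a pair of kernels, and let $Y_n$ be positive random variables.
Suppose that for every $s\in(0,1)$ there are $t_n(s)>0$ such that
$$
\EE k_2(t_n(s)Y_n)\to1-s,\qquad
\liminf_{n\to\infty}\EE k_1(t_n(s)Y_n)\ge1-s^\theta.
$$
Then $\theta\le\sup_{0\le\beta<1}R(\beta)$.
\end{property}

\begin{proof}
We may assume $\theta>0$. Fix $0<\lambda<\theta$, and choose $\delta\in(0,1)$ with
$1-(1-x)^\theta\ge\lambda x$ on $[0,\delta]$. Put $a_n=t_n(1-\delta)$ and pass to a
subsequence on which $a_nY_n\dto Y$ in $[0,\infty]$. Then $\EE k_2(Y)=\delta$, so
$\PP(Y>0)>0$.

Let $0<t\le1$ and $0<x<\EE k_2(tY)$; note that $x<\delta$. Since
$\EE k_2(ta_nY_n)\to\EE k_2(tY)>x$, we have $ta_n>t_n(1-x)$ for large $n$. The
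function $k_1$ is nondecreasing, bounded and upper semicontinuous on $[0,\infty]$.
Hence
$$
\EE k_1(tY)\ge\limsup_{n\to\infty}\EE k_1(ta_nY_n)\ge1-(1-x)^\theta\ge\lambda x.
$$
Thus $\EE k_1(tY)\ge\lambda\EE k_2(tY)$. Apply Property~\ref{pr2} and let
$\lambda\uparrow\theta$.
\end{proof}

\begin{property}\label{pr4}
Consider a sequence of systems with variables uniform on $[0,1]$ and first indices
$\theta^{(j)}>0$, where $\theta^{(j)}\to\theta$. One can select a series from each of
them so that the selected series form a system with first index $\theta$.
\end{property}

\begin{proof}
In the $j$th system, define $u_n(s)$ by $\EE u_n(s)^{\nu_n}=s$. The monotone functions
$\PP(M_n\le u_n(s))$ converge to the continuous function $s^{\theta^{(j)}}$ on
$[0,1]$, hence uniformly. Select a series for which the uniform distance and
$\PP(\nu_n\le j)$ are both less than $1/j$.
\end{proof}

A function $w$ on $(0,\infty)$ is \emph{$d$-monotone}, $d\ge2$, if $(-1)^jw^{(j)}$ is
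nonnegative, nonincreasing and convex for $0\le j\le d-2$. By Williamson's theorem
\cite{Wil} (see also \cite[Section~3]{MN}), a function with $w(0+)=1$ and
$w(\infty)=0$ is $d$-monotone if and only if $w(z)=\EE(1-zX)_+^{d-1}$ for a random
variable $0<X<\infty$.

From now on, $\Pi_c$ denotes a Pareto variable, $\PP(\Pi_c>x)=x^{-c}$ for $x\ge1$.
Auxiliary random variables denoted by different letters are taken to be independent,
unless one is defined through the others.

\begin{property}\label{pr5}
Let $A>0$ be a random variable, $0<c\le1/2$, $\theta>1$, and $\theta\EE A^c<1$. Then
there is a random variable $0<Y<\infty$ such that $W(t)=\EE(1-tY\Pi_c)_+$ satisfies
\begin{equation}\label{fix}
W(t)=\bigl(\EE W(tA)\bigr)^\theta,\quad t>0.
\end{equation}
\end{property}

\begin{proof}
Let $\mathcal W$ be the class of positive, log-convex, $3$-monotone functions with
$w(0+)=1$ and $w(\infty)=0$. Put $\mathcal Tw(z)=(\EE w(zA^c))^\theta$. If
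$w\in\mathcal W$, then $\ell(z)=\EE w(zA^c)$ belongs to $\mathcal W$ by Williamson's
theorem and H\"older's inequality. The function $\ell^\theta$ is log-convex, and
$-(\ell^\theta)'=\theta\ell^{\theta-1}\cdot(-\ell')$ is a product of two nonnegative
nonincreasing convex functions, so it has these three properties too. Thus
$\mathcal T$ maps $\mathcal W$ into itself.

The function $m(r)=\theta\EE A^{cr}$ is continuous and convex on $[0,1]$, with
$m(0)>1>m(1)$. So $m(a)=1$ for some $a\in(0,1)$, and $m(r)<1$ for $r=1\wedge2a$. Let
$w_0(z)=e^{-z^a}\in\mathcal W$ and $w_{j+1}=\mathcal Tw_j$. Since
$0\le e^{-x}-1+x\le x^{r/a}$ for $x\ge0$, we have
$\EE w_0(zA^c)=1-z^a/\theta+O(z^r)$ as $z\to0$. Hence both $w_0$ and $w_1$ equal
$1-z^a+O(z^r)$, and $|w_1(z)-w_0(z)|\le Cz^r$ for all $z>0$. The inequality
$|x^\theta-y^\theta|\le\theta|x-y|$ on $[0,1]$ now gives, by induction,
$$
|w_{j+1}(z)-w_j(z)|\le C\,m(r)^jz^r.
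$$
Therefore $w_j\to w$ pointwise, $w=\mathcal Tw$, and $w(z)=1-z^a+O(z^r)$. The function
$w$ is nonincreasing and $w(\infty)=w(\infty)^\theta<1$, so $w(\infty)=0$. Write
$w_j(z)=\EE(1-zX_j)_+^2$, and let $X$ be a weak limit point of $X_j$ in $[0,\infty]$.
Then $w(z)=\EE(1-zX)_+^2$, and the values $w(0+)=1$, $w(\infty)=0$ show that
$0<X<\infty$.

Since $2c\le1$, the function $\EE(1-t^{2c}X^2)_+$ is convex in $t$. By Williamson's
theorem it equals $\EE(1-tY)_+$ for some $0<Y<\infty$. Finally, $\Pi_c^{-c}$ is
uniform on $[0,1]$ and $\int_0^1(1-y^2/u^2)_+\,du=(1-y)_+^2$ for $y>0$. Consequently
$$
\EE(1-tY\Pi_c)_+=\EE(1-t^{2c}\Pi_c^{2c}X^2)_+=\EE(1-t^cX)_+^2=w(t^c),
$$
and \eqref{fix} is the equation $w=\mathcal Tw$.
\end{proof}

The methods behind two of these properties are classical. Property~\ref{pr2} is a
convolution inequality of the kind studied by Drasin and Shea \cite{DS} (see also
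\cite[ch.~5]{BGT}); we have proved the version we need directly. Equation \eqref{fix}
is the fixed point equation of the smoothing transform, with a number $\theta$ of
summands that need not be an integer. The function $m$ and the iteration are borrowed
from that theory \cite{DL}. What is needed in addition here is the invariant class
$\mathcal W$, which yields the Pareto factor.

\section{Models with Independent Series Sizes}\label{sec3}

In this section $\nu_n$ is independent of $\{\xi_{n,m},\,m\ge1\}$. The distributions
$F_n$ and the dependence within a series are arbitrary.

Call the sizes \emph{diffuse} if $\sup_{x>0}\PP(x\le\nu_n\le2x)\to0$. An example is
$\nu_n=\lceil n^U\rceil$ with $U$ uniform on $[0,1]$. Sizes satisfying
$\nu_n/c_n\dto\zeta$, $0<\zeta<\infty$, are not diffuse.

\begin{theorem}\label{th-ind}
For systems with independent series sizes, the following holds.
\begin{enumerate}[\rm(1)]
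\item The set of possible values of $\theta_1$ is $[0,\kind]$.
\item If the sizes are not diffuse, there is at most one second index, and the set of
its possible values is $[0,e^{1-\gamma})$, where $e^{1-\gamma}=1.526\ldots$ If the
sizes are diffuse, every positive number is a second index when $\theta_1$ exists and
equals $1$, and none is otherwise.
\item The pairs $(\theta_1,\theta_2)$ that occur for a single system are exactly
$(0,0)$ and
\begin{equation}\label{pairs}
(\theta^\beta,\theta),\quad\text{where}\quad\theta>0,\quad0\le\beta\le1,\quad
\theta^\beta\,\Gamma(2-\beta)\le1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove the restrictions and then construct the systems.

\emph{Step 1: the first index.} For an $s$-admissible sequence $u_n$, put
$t_n=-\ln F_n(u_n)$, which lies in $(0,\infty)$ for large $n$. Since
$\bar F_n(u_n)\le t_n$, conditioning on $\nu_n$ gives
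\begin{equation}\label{union}
\EE e^{-t_n\nu_n}\to s,\qquad\PP(M_n>u_n)\le\EE(1\wedge t_n\nu_n).
\end{equation}
For the kernels $k_1(y)=1\wedge y$ and $k_2(y)=1-e^{-y}$ we have
$\hat k_1(\beta)=1/(1-\beta)$ and $\hat k_2(\beta)=\Gamma(1-\beta)$. Thus
$R(\beta)=1/\Gamma(2-\beta)$ on $[0,1]$, and Property~\ref{pr3} yields
$\theta_1\le\kind$.

\emph{Step 2: the second index.} If the sizes are diffuse, then
$\PP(1/C\le t_n\nu_n\le C)\to0$ for every $C>1$. For $\theta>0$ the function
$e^{-\theta y}-e^{-y}$ vanishes at $0$ and at $\infty$, so
$\EE e^{-\theta t_n\nu_n}\to s$. Hence Definition~\ref{def2} with any positive index
is equivalent to $\theta_1=1$.

Suppose that the sizes are not diffuse. Then there are $a_n>0$ and a subsequence, to
which we pass, such that $a_n\nu_n\dto\zeta$ in $[0,\infty]$ and
$\PP(1\le\zeta\le2)>0$. Put
$$
L(t)=\EE e^{-t\zeta},\qquad W(t)=\EE(1-t\zeta)_+,\quad t>0,
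$$
and $L(0)=1$. The function $L$ is strictly decreasing on $[0,\infty)$ and continuous
on $(0,\infty)$. So for $t>0$, every $L(t)$-admissible sequence has $t_n/a_n\to t$. If
$\theta_2$ is a second index, it follows that
\begin{equation}\label{second}
\PP\bigl(M_n\le u_n(L(t))\bigr)\to L(\theta_2t),\qquad W(t)\le L(\theta_2t),
\end{equation}
the inequality being a consequence of \eqref{union}. If $\theta_2'$ is another second
index, comparison of the levels gives $L(\theta_2t)\ge L(\theta_2't')$ for $0<t<t'$.
Hence $\theta_2\le\theta_2'$, and by symmetry $\theta_2=\theta_2'$.

Let $\theta_2>0$ and $\Delta(y)=e^{-\theta_2y}-(1-y)_+$. This function vanishes at $0$
and $\infty$ and is absolutely integrable with respect to $dy/y$, with integral
$1-\gamma-\ln\theta_2$. By \eqref{second}, $\EE\Delta(t\zeta)\ge0$, so
$$
0\le\int_0^\infty\EE\Delta(t\zeta)\,\frac{dt}t
=\PP(0<\zeta<\infty)\,(1-\gamma-\ln\theta_2).
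$$
Thus $\theta_2\le e^{1-\gamma}$. In the case of equality, continuity gives
$\EE\Delta(t\zeta')=0$ for all $t>0$, where $\zeta'$ has the law of $\zeta$ given
$0<\zeta<\infty$. This means that
$U/\zeta'\stackrel{d}{=}\eta/(\theta_2\zeta')$, where $U$ is uniform and $\eta$ is
standard exponential. The characteristic function of $\ln\zeta'$ does not vanish near
zero, so those of $\ln U$ and $\ln(\eta/\theta_2)$ coincide there. This is impossible,
because the variances are $1$ and $\pi^2/6$. Hence $\theta_2<e^{1-\gamma}$.

\emph{Step 3: pairs.} Let both indices exist. If $\theta_2=0$, then $\theta_1=0$. If
$\theta_2>0$ and the sizes are diffuse, then $\theta_1=1$, which is \eqref{pairs} with
$\beta=0$. In the remaining case \eqref{second} gives $L(\theta_2t)=L(t)^{\theta_1}$.
So $\Lambda=-\ln L$, which is positive, strictly increasing and concave on
$(0,\infty)$, satisfies
$$
\Lambda(\theta_2t)=\theta_1\Lambda(t),\quad t>0.
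$$
If $\theta_2=1$, then $\theta_1=1$. Otherwise $\theta_1=\theta_2^\beta$, where
$\beta>0$ by strict monotonicity and $\beta\le1$ by concavity. The function
$\Lambda(t)/t^\beta$ is continuous, positive and periodic in $\ln t$. Hence $1-L(t)$
has exact order $t^\beta$ as $t\to0$, and the formula
$$
\EE\zeta^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-L(t))\,t^{-r-1}\,dt,\quad0<r<1,
$$
shows that $b(\zeta)=\beta$. For $0<\lambda<\theta_1$ and small $t$, we have
$1-W(t)\ge1-L(t)^{\theta_1}\ge\lambda(1-L(t))$. Property~\ref{pr2}, with the kernels
of Step~1, gives $\theta_1\le1/\Gamma(2-\beta)$.

\emph{Step 4: a change of level.} Fix $0<\beta\le1$ and $\theta>0$ with
$a=\theta^\beta\le1/\Gamma(2-\beta)$. Let $S_z$, $z\ge0$, be the subordinator with
$\EE e^{-tS_z}=e^{-zt^\beta}$. Now put $\zeta=S_1$ and $W(t)=\EE(1-t\zeta)_+$. We claim
that there is an increasing $1$-Lipschitz function $\rho$ with $\rho(0)=0$ and
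\begin{equation}\label{rho}
W(\rho(t))=e^{-at^\beta},\quad t\ge0.
\end{equation}
For $\beta=1$ we have $\zeta=1$ and $a\le1$, and we take $\rho(t)=1-e^{-at}$.

For $\beta<1$ the support of $\zeta$ is $[0,\infty)$, so
$$
h(z)=-\ln\EE(1-S_z)_+=-\ln W(z^{1/\beta})
$$
is a continuous increasing bijection of $[0,\infty)$. Since
$(1-x-y)_+\le(1-x)_+(1-y)_+$ for $x,y\ge0$, and $S$ has independent stationary
increments, $h$ is superadditive. The tail asymptotics
$\PP(\zeta>x)\sim x^{-\beta}/\Gamma(1-\beta)$ \cite[ch.~XIII, Section~6]{Fel} give
$$
1-W(t)=t\int_0^{1/t}\PP(\zeta>x)\,dx\sim\frac{t^\beta}{\Gamma(2-\beta)},\quad t\to0.
$$
Therefore, for $z\ge0$ and $y>0$,
$$
h(z+y)-h(z)\ge h(y)\ge\lim_{j\to\infty}jh(y/j)=\frac y{\Gamma(2-\beta)}\ge ay.
$$
So $r(z)=h^{-1}(az)$ is increasing and $1$-Lipschitz, and $r(z)\le z$. The function
$\rho(t)=r(t^\beta)^{1/\beta}$ satisfies \eqref{rho}. It is continuous at $0$ and
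locally Lipschitz on $(0,\infty)$, and with $z=t^\beta$ we have
$\rho'(t)=(r(z)/z)^{1/\beta-1}r'(z)\le1$ almost everywhere. The claim follows.

\emph{Step 5: the systems.} We use a maximally dependent sequence of Lai and Robbins
\cite{LR76,LR78}: variables $V_1,V_2,\ldots$, uniform on $[0,1]$, such that
\begin{equation}\label{LR}
\PP(V_1\wedge\dots\wedge V_k>v)=(1-kv)_+,\quad k\ge1,\quad v\ge0.
\end{equation}
It can be built by induction. The event $\{V_1\wedge\dots\wedge V_k>1/(k+1)\}$ has
probability $1/(k+1)$. On this event draw $V_{k+1}$ uniformly from $[0,1/(k+1)]$, and
otherwise uniformly from $[1/(k+1),1]$. Then $V_{k+1}$ is uniform on $[0,1]$, and the
new minimum is uniform on $[0,1/(k+1)]$.

Let $\varepsilon_n=(n+1)^{-1/2}$. Define a continuous distribution function $H_n$ on
$[0,1]$ by $H_n(v)=\rho(nv)/n$ for $v\le\varepsilon_n$, and by linear interpolation to
$H_n(1)=1$ afterwards. Its density is at most $1/(1-\varepsilon_n)$. Hence there is a
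distribution function $\tilde H_n$ on $[0,1]$ with
$$
(1-\varepsilon_n)H_n(v)+\varepsilon_n\tilde H_n(v)=v.
$$
Toss one independent coin for the whole $n$th series. With probability
$1-\varepsilon_n$ put $\xi_{n,m}=1-H_n^{-1}(V_m)$ for all $m$, and otherwise put
$\xi_{n,m}=1-\tilde H_n^{-1}(V_m)$ for all $m$ (we use generalized inverses). Every
$\xi_{n,m}$ is uniform on $[0,1]$. Let $\nu_n=\lceil n\zeta\rceil$, with $\zeta$ as in
Step~4 and independent of the series. For $t>0$, \eqref{LR} and \eqref{rho} give
$$
\PP(M_n\le1-t/n)=\EE\bigl(1-\nu_n\rho(t)/n\bigr)_++O(\varepsilon_n)\to e^{-at^\beta},
$$
while
$$
\EE(1-t/n)^{\nu_n}\to e^{-t^\beta},\qquad
\EE(1-t/n)^{\theta\nu_n}\to e^{-at^\beta}.
$$
Thus $\theta_1=\theta^\beta$ and $\theta_2=\theta$, and the sizes are not diffuse.

The pairs \eqref{pairs} with $\beta=0$ are given by independent uniform variables and
diffuse sizes. The pair $(0,0)$ is given by $\xi_{n,m}=V_1$ and $\nu_n=n$. This
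proves~(3). Choosing $\beta$ to minimize $\Gamma(2-\beta)$ completes~(1). Finally,
$\Gamma(2-\beta)^{-1/\beta}\to e^{\Gamma'(2)}=e^{1-\gamma}$ as $\beta\to0$. So every
$\theta\in(0,e^{1-\gamma})$ satisfies \eqref{pairs} for some $\beta>0$, which
completes~(2).
\end{proof}

Stable sizes already appear in \cite[Example~5.4]{L15}, where the Gumbel--Hougaard
copula produces the pairs $(\theta^\beta,\theta)$ with $\theta<1$. Steps~4 and~5
continue these curves past $\theta=1$, and Step~3 shows where they end.

\begin{example}
For $\beta=1/2$ the normalized sizes have a limiting L\'evy distribution. The end point
of the curve is a system with $\theta_1=2/\sqrt\pi=1.128\ldots$ and
$\theta_2=4/\pi=1.273\ldots$ Both indices exist, they differ, and both exceed one.
\end{example}

Heavy tails of the sizes cannot be avoided in such examples.

\begin{corollary}
Let the sizes be independent of the series, and let $\nu_n/c_n\dto\zeta$,
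$0<\zeta<\infty$. If $\theta_1$ exists, then $\theta_1\le1/\Gamma(2-b(\zeta))$. In
particular, $\theta_1\le1$ if $\EE\zeta^r<\infty$ for all $r\in(0,1)$.
\end{corollary}

\begin{proof}
As in Step~2, \eqref{union} gives $W(t)\le L(t)^{\theta_1}$. Here $L(0+)=1$, so
Property~\ref{pr2} applies as at the end of Step~3.
\end{proof}

\section{Models with Archimedean Copulas}\label{sec4}

Let $\nu_n=n$, and let $\xi_{n,1},\ldots,\xi_{n,n}$ be uniform on $[0,1]$ with joint
distribution function
\begin{equation}\label{arch}
C_n(y_1,\ldots,y_n)=f_n\bigl(\varphi_n(y_1)+\dots+\varphi_n(y_n)\bigr).
\end{equation}
Here $f_n:[0,\infty)\to[0,1]$ is continuous, nonincreasing, and strictly decreasing
while positive, with $f_n(0)=1$ and $f_n(\infty)=0$. The generator $\varphi_n$ is its
inverse. Formula \eqref{arch} defines a copula if and only if $f_n$ is $n$-monotone
\cite[Theorem~2.2]{MN}, and we assume nothing more. In particular, nonstrict and
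negatively dependent copulas are allowed.

A \emph{Bernstein function} is a nonnegative function $B$ on $(0,\infty)$ with
completely monotone derivative; $B(0+)$ may be positive. We use the following facts
\cite[ch.~XIII, Section~4]{Fel}. Completely monotone functions are the Laplace
transforms of measures on $[0,\infty)$, and they are closed under products and under
substitution of a positive Bernstein function. It follows that a composition of
positive Bernstein functions is a Bernstein function.

\begin{theorem}\label{th-arch}
A function $\psi$ is the extremal function of some system \eqref{arch} if and only if
either $\psi\equiv1$, or there are a random variable $\zeta\ge0$ with $\EE\zeta=1$ and
a Bernstein function $B$ such that
\begin{equation}\label{class}
\psi\bigl(e^{-x-B(x)}\bigr)=\EE e^{-x\zeta},\quad x>0;\qquad
\psi(s)=1,\quad e^{-B(0+)}\le s<1.
\end{equation}
Each of these functions can be obtained with completely monotone $f_n$.
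\end{theorem}

\begin{proof}
A sequence is $s$-admissible if and only if $n(1-u_n)\to-\ln s$. Since
$|\PP(M_n\le u)-\PP(M_n\le v)|\le n|u-v|$, the choice among such sequences does not
affect the limit.

\emph{Necessity.} Let $\psi(e^{-t_0})<1$ for some $t_0>0$. Rescaling the argument of
$f_n$ does not change $C_n$, so we may assume that $f_n(1/n)=1-t_0/n$ for $n>t_0$. Put
$$
\Phi_n(x)=n\bigl(1-f_n(x/n)\bigr).
$$
This function is concave and nondecreasing, with $\Phi_n(0)=0$ and $\Phi_n(1)=t_0$.
Hence $t_0(1\wedge x)\le\Phi_n(x)\le t_0(1\vee x)$.

For fixed $j$ and large $n$, each of $f_n^{(j)}$ and $\Phi_n^{(j)}$ is convex or
concave. A locally bounded family of such functions on $(0,\infty)$ has locally bounded
derivatives. By induction, the derivatives of every fixed order are locally bounded
uniformly in large $n$. By the Arzel\`a--Ascoli theorem, along a subsequence
$f_n\to f$ and $\Phi_n\to\Phi$ on $(0,\infty)$ together with all derivatives. The signs
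of the derivatives are preserved. So $\Phi$ is a Bernstein function, and
$f(x)=\EE e^{-xZ}$ for some $Z$ with values in $[0,\infty]$.

For fixed $x>0$ and large $n$ we have $f_n(x/n)>0$, and \eqref{arch} gives
\begin{equation}\label{diag}
\PP\bigl(M_n\le f_n(x/n)\bigr)=f_n(x).
\end{equation}
Since $f_n(x/n)=1-\Phi_n(x)/n$, it follows that $\psi(e^{-\Phi(x)})=f(x)$.

It remains to relate $\Phi$ to $Z$. For $x,y>0$ and $n>x/y$, convexity of $f_n$ gives
$$
\Phi_n'(x)=-f_n'(x/n)\ge\frac{f_n(x/n)-f_n(y)}{y-x/n}.
$$
In the limit, $\Phi'(x)\ge(1-f(y))/y$. Letting $y\to0$, we find that $\mu=\EE Z$ is
finite and $\Phi'(x)\ge\mu$ for all $x$. Also $\mu>0$, because
$f(1)=\psi(e^{-t_0})<1$. Thus $B(x)=\Phi(x/\mu)-x$ is a Bernstein function, and the
first relation in \eqref{class} holds with $\zeta=Z/\mu$. The second follows from
monotonicity of $\psi$ on letting $x\to0$.

\emph{Sufficiency.} The choice $f_n(x)=e^{-\sqrt x}$ gives $\PP(M_n\le u)=u^{\sqrt n}$
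and $\psi\equiv1$. Given $\zeta$ and $B$, put $f(x)=\EE e^{-x\zeta}$ and
$$
B_n(x)=B\Bigl(\frac x{1+x/\sqrt n}\Bigr)-B(0+)e^{-nx}+\frac xn,\qquad
f_n(x)=f(x)\,e^{-B_n(nx)/n}.
$$
Then $B_n$ is a Bernstein function with $B_n(0+)=0$ and $B_n(\infty)=\infty$. So $f_n$
is completely monotone, $f_n(0+)=1$, and $f_n(\infty)=0$. For $x>0$ we have
$B_n(x)\to B(x)$, and by concavity of $B$,
$$
0\le B_n(nx)/n\le\bigl(B(\sqrt n)+x\bigr)/n\to0.
$$
Hence $f_n(x)\to f(x)$ and $f_n(x/n)^n=f(x/n)^ne^{-B_n(x)}\to e^{-x-B(x)}$. By
\eqref{diag}, this proves the required convergence for all $s<e^{-B(0+)}$. Monotonicity
gives the limit $1$ for the remaining $s$.
\end{proof}

\begin{corollary}
Under \eqref{class}, the partial indices $\theta^-$ and $\theta^+$ are the infimum and
the supremum over $x>0$ of $-\ln\EE e^{-x\zeta}/(x+B(x))$. Every extremal function of
a system \eqref{arch} satisfies $\psi(s)\ge s$.
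\end{corollary}

\begin{proof}
The ratio equals $\log_s\psi(s)$ at $s=e^{-x-B(x)}$. If $B(0+)>0$, the remaining $s$
give the value $0$, which is also the limit of the ratio as $x\to0$. By Jensen's
inequality the ratio is at most $1$.
\end{proof}

So negatively dependent Archimedean copulas do not produce even a partial index above
one in the triangular scheme. The extremal functions of \cite[Theorem~5.1]{L15} have
$B=0$, and those of \cite[Theorem~5.2]{L15} have $B(x)=bx$, $b\ge0$. All of them are
mixtures of powers of $s$.

\begin{example}
Let $\zeta=1$. For $B\equiv b>0$ we get $\psi(s)=1\wedge e^bs$. For $B(x)=\sqrt x$ we
get $\psi(e^{-t})=\exp\{-(\sqrt{t+1/4}-1/2)^2\}$. In both cases $\psi(e^{-t})$ is
nonconstant and has zero derivative at $t=0$, so $\psi$ is not a mixture of powers.
\end{example}

\section{Threshold Models and Stopping Times}\label{sec5}

In the random threshold model of \cite[Section~6]{L15}, the variables $\xi_{n,m}$,
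$m\ge1$, are independent and uniform on $[0,1]$, and
$\nu_n=\min\{m:\xi_{n,m}>\zeta_n\}$. The threshold $\zeta_n\in(0,1)$ is independent of
the series, and $\zeta_n\stackrel{P}{\to}1$.

Let $G$ denote a variable with density $xe^{-x}$, $x>0$. Direct integration gives
\begin{equation}\label{gam}
\EE(1-y/G)_+=e^{-y},\quad y\ge0;\qquad\EE G^{-c}=\Gamma(2-c),\quad c<2.
\end{equation}

\begin{theorem}\label{th-thr}
In the random threshold model, the following holds.
\begin{enumerate}[\rm(1)]
\item If $c_n(1-\zeta_n)\dto\zeta$, where $c_n\to\infty$ and $0<\zeta<\infty$, then
$\psi(s)=g(f^{-1}(s))$, where
$$
f(t)=\EE\frac\zeta{\zeta+t},\qquad g(t)=\EE\Bigl(1-\frac t\zeta\Bigr)_+.
$$
\item Over all sequences of thresholds, the set of possible values of $\theta_1$ is
$[1,4/\pi]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\zeta_n$, the size $\nu_n$ is geometric with parameter $1-\zeta_n$, and $M_n$ is
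uniform on $(\zeta_n,1)$. With $Y_n=1/(1-\zeta_n)$ and $0<u<1$, we obtain
\begin{equation}\label{thr}
\EE u^{\nu_n}=\EE\frac u{u+(1-u)Y_n},\qquad
\PP(M_n\le u)=\EE\bigl(1-(1-u)Y_n\bigr)_+.
\end{equation}
For $u=1-t/c_n$ these expressions tend to $f(t)$ and $g(t)$, which proves~(1).

If $y\ge1-u$, then $(1-y)(u+y)=u+y(1-u-y)\le u$. Applying this to $y=(1-u)Y_n$ shows
that $\PP(M_n\le u)\le\EE u^{\nu_n}$, so $\theta_1\ge1$.

For the upper bound take $k_1(y)=1\wedge y$, $k_2(y)=y/(1+y)$, and
$t_n=(1-u_n)/u_n$. By \eqref{thr},
$$
1-\EE u_n^{\nu_n}=\EE k_2(t_nY_n),\qquad\PP(M_n>u_n)\le\EE k_1(t_nY_n).
$$
Here $\hat k_2(\beta)=\Gamma(1-\beta)\Gamma(1+\beta)$, and log-convexity of $\Gamma$
gives
$$
R(\beta)=\frac1{\Gamma(2-\beta)\Gamma(1+\beta)}\le\frac1{\Gamma(3/2)^2}=\frac4\pi.
$$
Property~\ref{pr3} yields $\theta_1\le4/\pi$.

Now let $1<\theta<4/\pi$, and put $A=\eta/G$ with $\eta$ standard exponential. By
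\eqref{gam}, $\EE A^{1/2}=\pi/4$ and $\EE(1-yA)_+=1/(1+y)$. Take $Y$ and $W$ from
Property~\ref{pr5} with $c=1/2$, and put $\zeta=1/(Y\Pi_{1/2})$ and
$\zeta_n=n/(n+\zeta)$. Then (1) applies with $c_n=n$, $g(t)=W(t)$, and
$f(t)=\EE W(tA)$. By \eqref{fix}, $g=f^\theta$, that is, $\theta_1=\theta$. The two end
points are attained by Property~\ref{pr4}.
\end{proof}

Theorem~6.1 of \cite{L15} assumes convergence in $L_1$ and $\EE\zeta=1$, and it has
$\EE(\zeta-t)_+$ in place of $g(t)$. That expression comes from identifying the law of
$M_n$ with the law of $\xi_{n,1}$ given $\xi_{n,1}>\zeta_n$. However, this conditioning
reweights the law of the threshold by the factor $1-\zeta_n$. The two formulas agree
when $\zeta=1$; for random $\zeta$, the one following from \eqref{thr} should be used.

We turn to general stopping rules. Suppose that
\begin{equation}\label{future}
\text{the event }\{\nu_n\ge m\}\text{ is independent of }\xi_{n,m}
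\text{ for all }n,m.
\end{equation}
This holds in Section~\ref{sec3}. It also holds if the variables in a series are
independent and $\nu_n$ is a \emph{randomized stopping time}, that is, the event
$\{\nu_n\le m\}$ is determined by $\xi_{n,1},\ldots,\xi_{n,m}$ and a random element
independent of the series.

\begin{theorem}\label{th-stop}
If a system satisfies \eqref{future} and has a first index, then $\theta_1\le\kst$.
Every value in $[1,\kst]$ is attained by independent uniform variables with randomized
stopping times as sizes.
\end{theorem}

\begin{proof}
The function $\chi(\beta)=-\beta\ln\beta-\ln\Gamma(2-\beta)$ is strictly concave on
$(0,1]$, with $\chi'(0+)=+\infty$ and $\chi'(1/2)=1-\gamma-\ln2<0$. So it attains its
maximum $\ln\kst$ at a point $c\in(0,1/2)$, where $\chi'(c)=0$. (Numerically,
$c\approx0.413$.)

\emph{The bound.} Let $t=-\ln F_n(u)\in(0,\infty)$. By \eqref{future} and the
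inequality $\bar F_n(u)\le t$,
$$
\PP(M_n>u)\le\sum_{m\le c/t}\PP(\nu_n\ge m)\bar F_n(u)+\PP(\nu_n\ge c/t)
\le\EE k_1(t\nu_n),
$$
where $k_1(y)=(y\wedge c)+{\bf1}\{y\ge c\}$. With $k_2(y)=1-e^{-y}$ we have
$$
R(\beta)=\frac{c^{1-\beta}/(1-\beta)+c^{-\beta}}{\Gamma(1-\beta)}
=\frac{c^{-\beta}(1+c-\beta)}{\Gamma(2-\beta)}.
$$
The function $\ln R$ is concave, and $(\ln R)'(c)=\chi'(c)=0$. Hence
$\sup R=R(c)=\kst$, and Property~\ref{pr3} gives $\theta_1\le\kst$.

\emph{The construction.} By Property~\ref{pr4} it suffices to treat $1<\theta<\kst$.
Let $\PP(D>x)=(1+x)^{-1-c}$, $x\ge0$. Then
$$
\EE(D\wedge x)^c=\int_0^xcy^{c-1}(1+y)^{-1-c}\,dy=\Bigl(\frac x{1+x}\Bigr)^c.
$$
It follows that $\EE D^c=1$ and
$\PP(\Pi_cD>x)=x^{-c}\EE(D\wedge x)^c=(1+x)^{-c}$, that is,
\begin{equation}\label{lomax}
\Pi_cD\stackrel{d}{=}\Pi_c-1.
\end{equation}
Put $A=cD/G$. Then $\EE A^c=c^c\,\Gamma(2-c)=1/\kst$, so Property~\ref{pr5} provides
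$Y$ and $W$ satisfying \eqref{fix}.

Let $\xi_{n,m}$ be independent uniform variables, independent of $Y$, and stop at a
rising threshold:
$$
\nu_n=\min\Bigl\{m\ge1:\ \xi_{n,m}>1-\frac c{m+nY}\Bigr\}.
$$
This time is finite a.s., because $\sum_mc/(m+nY)=\infty$. For $x>0$,
$$
\PP(\nu_n>nx\mid Y)=\prod_{m\le nx}\Bigl(1-\frac c{m+nY}\Bigr)
\to\Bigl(1+\frac xY\Bigr)^{-c}.
$$
Thus $(Y,\nu_n/n)\dto(Y,Y(\Pi_c-1))$. The thresholds increase with $m$, so
$M_n=\xi_{n,\nu_n}$. Given $Y$ and $\nu_n$, the variable $1-M_n$ is therefore uniform
on $(0,c/(\nu_n+nY))$. For $u_n=1-ct/n$, $t>0$, we obtain
$$
\PP(M_n\le u_n)=\EE\bigl(1-t(\nu_n/n+Y)\bigr)_+\to\EE(1-tY\Pi_c)_+=W(t).
$$
On the other hand, by \eqref{lomax} and \eqref{gam},
$$
\EE u_n^{\nu_n}\to\EE e^{-ctY(\Pi_c-1)}=\EE e^{-ctY\Pi_cD}=\EE W(tA).
$$
The last limit takes every value $s\in(0,1)$ as $t$ varies, and then $W(t)=s^\theta$
by \eqref{fix}. Hence $\theta_1=\theta$.
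\end{proof}

\section{Conclusion}

Exact extremal indices greater than one exist in the series scheme, even when the
variables in each series are independent. The largest value of the first index depends
on how the size is chosen. It is $1.129\ldots$ for independent sizes, $4/\pi$ for
random thresholds, and $1.615\ldots$ for randomized stopping times. For independent
sizes we have also found the range of the second index and of the pair, and for
triangular schemes with Archimedean copulas, all extremal functions.

Two questions remain. For systems with no restriction on the sizes, our results only
place the supremum of $\theta_1$ between $\kst$ and $5.52$. Also, the series
constructed in Section~\ref{sec3} are not stationary in general, and we do not know
the sharp bounds when stationarity of each series is required in addition.

\end{document}
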